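# SHARP THRESHOLDS FOR DIRECT PREDICTION IN KIWIEL'S METHOD OF FEASIBLE DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

In this paper we study how the speed of an algorithm of Kiwiel [1981] depends on one of its parameters. The algorithm minimizes $f_0(x)$ subject to $f(x)\le 0$, where $f_0$ and $f$ are maxima of finitely many smooth functions. It contains a rule called *direct prediction*: an admissible unit step is taken without line search whenever the optimality measure has fallen to $\gamma$ times its best earlier value. Kiwiel calls $\gamma\in[0,1)$ the desired rate of convergence, but his rate analysis takes $\gamma=0$. We ask what rate a given $\gamma$ actually produces.

We treat the feasible version of the algorithm [Kiwiel 1981, Remark 6.6] with exact line searches. Let $\mu\in(0,\infty)$ be the largest sum of Kuhn–Tucker multipliers of the constraints at the solution $\hat x$, and put

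$$\rho_*=\frac{\mu}{\mu+2},\qquad \rho=\frac{\mu}{\mu+1}.$$

Under the assumptions given below, infinite sequences converging to $\hat x$ behave as follows.

| Desired rate | Behaviour of $f_0(x^k)-f_0(\hat x)$ |
|---|---|
| $0\le\gamma\le\rho_*$ | root convergence factor at most $\rho_*$ |
| $\rho_*<\gamma<\rho$ | multi-step quadratic convergence |
| $\rho<\gamma<1$ | linear convergence with ratio exactly $\rho$ |

We prove this in two settings. In the first, $\hat x$ is a vertex satisfying a condition weaker than nondegeneracy, the objective is smooth at $\hat x$, and the metrics are bounded and uniformly positive definite but otherwise arbitrary. In the second, $\hat x$ is a nondegenerate minimizer that need not be a vertex, the objective is affine, a curvature condition keeps unit steps feasible, and the metric is the Hessian of the Lagrangian, assumed positive definite. Kiwiel conjectured that this metric leads to fast convergence. In these settings his unmodified feasible method is indeed fast inside the window $(\rho_*,\rho)$, and only linear above it.

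The lower threshold is also exact. If such a problem is convex and its active gradients have rank at least three, then for $\gamma<\rho_*$ there are open sets of starting points from which the method, suitably initialized, converges linearly with ratio arbitrarily close to $\rho_*$. For a linear program in at least three variables that satisfies our vertex condition, the method is finite from every initialization if and only if $\rho_*\le\gamma<\rho$.

The algorithm derives from Huard [1968], Pironneau and Polak [1972, 1973] and Wierzbicki [1978]. The rate results that we know for this family are linear estimates; see also [Chaney 1976; Wiest and Polak 1992]. Kiwiel's Theorem 6.4 gives a factor that is never below $\rho$. Superlinear feasible methods have been obtained by changing the direction and adding a correction [Panier and Tits 1993; Lawrence and Tits 2001].

The idea that a centering step followed by a long step can be superlinear is not ours. It appears for singular Newton iterations [Kelley and Suresh 1983], predictor-corrector methods [Mizuno, Todd and Ye 1993] and affine scaling [Tsuchiya and Monteiro 1996]. The zigzag that we find below the window resembles that of steepest descent [Akaike 1959], and $\rho_*$ is the Kantorovich ratio for condition number $\mu+1$. Our contribution is to determine when Kiwiel's test forces the method out of this zigzag and into fast convergence.

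The assumptions are stated in para. 2, and the directions are analyzed in para. 3. The algorithm is recalled in para. 4 and its late steps are described in para. 5. The rates are proved in para. 6 and their sharpness in para. 7.

We write $|z|_A^2=\langle Az,z\rangle$. Primes denote derivatives, and $a\asymp b$ means that $b/C\le a\le Cb$. The positive constant $C$ may change from line to line.

## 2. PROBLEM STATEMENT

Consider the problem

$$\min f_0(x)\quad\text{s.t.}\quad f(x)\le0,\qquad f_0=\max_{i\in I_0}g_i,\quad f=\max_{i\in I_c}g_i, \tag{2.1}$$

where $I_0,I_c$ are disjoint finite sets and the $g_i:R^N\to R$ have locally Lipschitz second derivatives. Put $\chi_i=1$ on $I_0$, $\chi_i=0$ on $I_c$, and $L(x,\lambda)=\sum\lambda_ig_i(x)$.

Fix a feasible point $\hat x$. Let

$$\hat I=\{i:g_i(\hat x)=\chi_if_0(\hat x)\},\qquad \hat I_c=\hat I\cap I_c,\qquad a_i=g_i'(\hat x),\qquad G_i=g_i''(\hat x).$$

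Let $\Lambda$ be the set of $\lambda\ge0$ supported on $\hat I$ with $\sum\lambda_i=1$ and $\sum\lambda_ia_i=0$. We assume throughout that $\hat x$ is stationary, i.e. $\Lambda\neq\emptyset$, and that

$$\sigma:=\min_{\lambda\in\Lambda}\sum\chi_i\lambda_i\in(0,1). \tag{2.2}$$

This is Kiwiel's constant $\underline\lambda^0$. Let $\hat\lambda$ attain the minimum and put $H=L''(\hat x,\hat\lambda)$. The numbers of para. 1 are

$$\rho=1-\sigma,\qquad \mu=\rho/\sigma,\qquad \rho_*=\rho/(1+\sigma).$$

Let $P$ be the orthogonal projector onto $T=\{u:\langle a_i,u\rangle=0,\ i\in\hat I\}$, and define

$$S=\{v:\ \rho\langle a_i,v\rangle\le\chi_i-\sigma,\ i\in\hat I\}. \tag{2.3}$$

By (2.2) and Farkas' lemma, $S\ne\emptyset$. Summing with the weights $\hat\lambda_i$ shows that each inequality with $\hat\lambda_i>0$ is an equality on $S$.

We use one of the following two assumptions.

**(V)** Only one objective function, $g_0$, is active at $\hat x$, and $S$ is a single point.

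**(C)** The objective is a single affine function $g_0$; $\Lambda=\{\hat\lambda\}$ with $\hat\lambda_i>0$ on $\hat I$; $H$ is positive definite on $T$; and

$$\langle G_iu,u\rangle<2\langle Hu,u\rangle\qquad\text{for } u\in T\setminus\{0\},\ i\in\hat I_c. \tag{2.4}$$

For a smooth objective, (V) holds if the gradients $a_i$ with $\hat\lambda_i>0$ span $R^N$. This includes every nondegenerate vertex. It also includes the solution of any linear program with a bounded, strictly feasible constraint set and a cost vector outside finitely many hyperplanes.

Under either assumption $S=v+T$ for a unique $v\perp T$, and

$$\langle a_0,v\rangle=1,\qquad \max_{i\in\hat I_c}\langle a_i,v\rangle=-1/\mu. \tag{2.5}$$

## 3. DIRECTION FINDING PROBLEM

Fix $\underline\delta>0$ and $0<\gamma_1\le\gamma_2$. Let $x$ be feasible, let $\delta\ge\underline\delta$, and let $A$ be symmetric with

$$\gamma_1|z|^2\le|z|_A^2\le\gamma_2|z|^2\qquad\text{for all }z. \tag{3.1}$$

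Put $\ell_i(p)=g_i(x)-\chi_if_0(x)+\langle g_i'(x),p\rangle$ and $J=\{i:\ell_i(0)\ge-\delta\}$. Kiwiel's direction $p$ minimizes

$$\max_{i\in J}\ell_i(p)+\tfrac12|p|_A^2 .$$

The optimality measure is $c=-\max_{i\in J}\ell_i(p)$. There are multipliers $\lambda\ge0$ with sum one, supported on $\{i\in J:\ell_i(p)=-c\}$, such that

$$Ap=-\sum\lambda_ig_i'(x),\qquad c=|p|_A^2-\sum\lambda_i\ell_i(0)\ge|p|_A^2. \tag{3.2}$$

We write

$$\xi=x-\hat x,\qquad r=|\xi|,\qquad e=f_0(x)-f_0(\hat x).$$

The constants below do not depend on $x$, $A$ or $\delta$. We use the bound of Hoffman [1952]: the distance to the solution set of a consistent linear system is at most a constant times the largest violation, and the constant does not depend on the right-hand side.

**LEMMA 3.1.** *If $x$ is feasible and near $\hat x$, and $e>0$, then $\lambda$ is supported on $\hat I$ and*

$$|p|\le Cr,\qquad c=\sigma e+O(r^2),\qquad \operatorname{dist}(\xi+p,\rho eS)=O(r^2). \tag{3.3}$$

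*Proof.* We have $e\le Cr$ and $\hat I\subset J$. For $i\in\hat I$ and any $z$,

$$\ell_i(z)=\langle a_i,\xi+z\rangle-\chi_ie+O(r^2+r|z|). \tag{3.4}$$

For $i\notin\hat I$ and $z=O(r)$ we have $\ell_i(z)\le-1/C$.

Take $v\in S$ and $\bar p=\rho ev-\xi=O(r)$. Then $\max_i\ell_i(\bar p)\le-\sigma e+Cr^2$, so optimality gives

$$-c+\tfrac12|p|_A^2\le-\sigma e+Cr^2 .$$

On the other hand,

$$-c\ge\sum\hat\lambda_i\ell_i(p)\ge-\sigma e-C(r^2+r|p|).$$

These inequalities give the first two estimates, and hence the claim on $\lambda$. Finally, $\ell_i(p)\le-c$ gives $\langle a_i,\xi+p\rangle\le(\chi_i-\sigma)e+Cr^2$ on $\hat I$, and Hoffman's bound applies. ∎

**LEMMA 3.2.** *Suppose that $S=\{v\}$. For feasible $x\ne\hat x$ near $\hat x$,*

$$e\asymp r,\qquad \xi+p=\rho ev+O(e^2),\qquad c=\sigma e+O(e^2). \tag{3.5}$$

*If all $g_i$ are affine, both remainders vanish.*

*Proof.* The recession cone of $S$ is $\{0\}$. Hence

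$$r\le C\max_{i\in\hat I}\langle a_i,\xi\rangle\le C(\max\{e,0\}+r^2).$$

Thus $e\asymp r$, and (3.5) follows from (3.3).

For affine data (3.4) is exact. Then $\max_i\ell_i(\bar p)=-\sigma e$, and Hoffman's bound gives $-c\ge-\sigma e+|p-\bar p|/C$. By optimality,

$$|p-\bar p|/C\le\tfrac12\big(|\bar p|_A^2-|p|_A^2\big)\le Cr|p-\bar p|.$$

So $p=\bar p$ for small $r$. ∎

We measure the accuracy of the metric by

$$\omega=\sqrt e+|P(A-H)p|/|p|,$$

the quotient being zero if $p=0$. Under (V) we have $P=0$, so $\omega=\sqrt e$. Put $s_i=-g_i(x)$ for $i\in\hat I_c$, $u=P\xi$ and $Q=\langle Hu,u\rangle$.

**LEMMA 3.3.** *Assume (C), possibly without (2.4). For feasible $x\neq\hat x$ near $\hat x$ we have $\lambda=\hat\lambda+O(r)$, $\ell_i(p)=-c$ on $\hat I$, and*

$$e\asymp|s|+r^2,\qquad |\xi-u|\le Ce,\qquad |\xi+p|\le C(e+\omega r)\le C\omega\sqrt e, \tag{3.6}$$

$$\sigma e=\sum_{i\in\hat I_c}\hat\lambda_is_i+\tfrac12Q+O(\omega e),\qquad c=\sigma e+\tfrac12Q+O(\omega e). \tag{3.7}$$

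*For $i\in\hat I_c$ and $\alpha$ in a bounded set,*

$$-g_i(x+\alpha p)=(1-\alpha)s_i+\alpha c-\tfrac12\alpha^2\langle G_ip,p\rangle+O(r^3). \tag{3.8}$$

*If (2.4) holds and $\omega$ is small, then $f(x+p)\le-e/C$.*

*Proof.* Expanding $L(\cdot,\hat\lambda)$ at $\hat x$ gives

$$\sigma e-\sum_{i\in\hat I_c}\hat\lambda_is_i=\tfrac12\langle H\xi,\xi\rangle+O(r^3). \tag{3.9}$$

The vector $a_0$ is a combination of the active constraint gradients, and $\langle a_i,\xi\rangle=-s_i+O(r^2)$ on $\hat I_c$. Hence $|\xi-u|\le C(|s|+r^2)$. Therefore $\langle H\xi,\xi\rangle-Q$ and $r^2-|u|^2$ are both $O(r|s|+r^3)$. Since $Q\asymp|u|^2$, this proves the first two relations in (3.6) and the first in (3.7).

By (3.2) and (3.3), $\sum\lambda_ia_i=O(r)$. Hoffman's bound gives $\lambda=\hat\lambda+O(r)$. So $\lambda_i>0$ and $\ell_i(p)=-c$ on $\hat I$, which yields (3.8).

Projecting the first equation of (3.2) gives $PH(\xi+p)=O(\omega r)$. By (3.3), the distance from $\xi+p$ to $T$ is $O(e)$. As $H$ is positive definite on $T$, the last relation in (3.6) follows. Next, (3.9) gives

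$$-c=\sum\hat\lambda_i\ell_i(p)=-\sigma e+\tfrac12\langle H\xi,\xi\rangle+\langle H\xi,p\rangle+O(r^3).$$

Since $p=-u+O(\omega\sqrt e)$, this completes (3.7).

By (3.7), $c\ge\max\{Q,\sigma e\}-C\omega e$. By (2.4), there is a fixed $\nu\in(0,1)$ with $\frac12\langle G_iu,u\rangle\le(1-\nu)Q$. Hence (3.8) gives $-g_i(x+p)\ge\nu c-C\omega e\ge e/C$ for small $\omega$. ∎

## 4. ALGORITHM

**Step 0.** Choose a feasible $x^0$, a number $\gamma\in[0,1)$ and $\eta_0>0$. Set $k=0$.

**Step 1.** Choose $\delta^k\ge\underline\delta$ and $A_k$ satisfying (3.1). Compute $p^k,c_k,\lambda^k$ at $x^k$ as in para. 3.

**Step 2.** Stop if $c_k=0$.

**Step 3** (direct prediction). If $f(x^k+p^k)\le0$, $f_0(x^k+p^k)<f_0(x^k)$ and $c_k\le\gamma\eta_k$, take $\alpha_k=1$ and go to Step 5.

**Step 4** (line search). Let $\alpha_k$ minimize $f_0(x^k+\alpha p^k)$ subject to $\alpha\ge0$ and $f(x^k+\alpha p^k)\le0$.

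**Step 5.** Put $x^{k+1}=x^k+\alpha_kp^k$ and $\eta_{k+1}=\min\{\eta_k,c_k\}$. Increase $k$ by one and return to Step 1.

This is Kiwiel's feasible version with the exact option in his Step 4iii. Our $c_k$ and $\eta_k$ are his $-\beta^k$ and $-\eta^k$. His Step 0 prints a positive $\eta^0$, which would disable direct prediction permanently; his later use of $\sqrt{-\eta^{k+1}}$ shows the intended sign.

We assume that the minimum in Step 4 is attained. When $H$ is positive definite, the *Hessian metric* is

$$A_k=L''(x^k,\lambda^{k-1}). \tag{4.1}$$

Quantities evaluated at iteration $k$ carry the index $k$, and $q_k=e_{k+1}/e_k$.

## 5. CONVERGENCE

We first recall global convergence, which Kiwiel states for this version without a separate proof.

**Proposition 5.1.** *If $\{x:f(x)\le0,\ f_0(x)\le f_0(x^0)\}$ is compact, then the algorithm stops at a stationary point or all its accumulation points are stationary.*

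*Proof.* The vectors $p^k$ and the numbers $c_k$ are bounded. For $\alpha\in(0,1]$, the quantity $g_i(x^k+\alpha p^k)-\chi_if_0(x^k)$ is at most $-\alpha c_k+C\alpha^2c_k$ for $i\in J$, and at most $-\underline\delta+C\alpha$ for $i\notin J$. A fixed small $\alpha$ makes both bounds at most $-\alpha c_k/2$. Thus every line search lowers $f_0$ by at least $c_k/C$.

At a direct prediction, $c_k\le\gamma c_j$ for all $j<k$. Therefore $c_k\to0$ in an infinite run. Stationarity follows from (3.2), directly or by passing to the limit. ∎

In the rest of this section we assume (V) or (C).

**LEMMA 5.2.** *Suppose that $x^k\ne\hat x$ and $x^{k+1}$ are near $\hat x$, and that $\omega_k$ is small. Then iteration $k$ is a direct prediction exactly when $c_k\le\gamma\eta_k$. Moreover,*

$$1\le\alpha_k\le C,\qquad q_k\le1-\sigma\alpha_k+C\omega_k, \tag{5.1}$$

*and a line search ends with $f(x^{k+1})=0$.*

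*Proof.* Under (V), (2.5) and (3.5) give $f(x^k+p^k)<0$ and $\langle a_0,p^k\rangle=-\sigma e_k+O(e_k^2)$. Hence $|p^k|\ge e_k/C$. Also $\alpha_k|p^k|\le r_k+r_{k+1}\le Ce_k$, so $\alpha_k\le C$. For bounded $\alpha$, the derivative of $f_0(x^k+\alpha p^k)$ is $-\sigma e_k+O(e_k^2)$.

Under (C), the unit step is feasible by Lemma 3.3. The derivative is $-c_k\le-(\sigma-C\omega_k)e_k$, and $e_{k+1}\ge0$ gives $\alpha_k\le C$.

In both cases the objective decreases strictly along the relevant part of the ray. The assertions follow. ∎

We next show that a line search acts nearly as a reflection. Put

$$E=\{z\perp T:\langle a_0,z\rangle=0\},\qquad h(z)=\max_{i\in\hat I_c}\frac{\langle a_i,z\rangle}{|\langle a_i,v\rangle|}.$$

If $z\in E$ and $h(z)\le0$, then $v+z\in S$, so $z=0$. Thus $h(z)\asymp|z|$ on $E$. For feasible $x\neq\hat x$ near $\hat x$ define

$$w=(\xi-P\xi)/e-v,\qquad \kappa=r^2/e.$$

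Lemmas 3.2 and 3.3 give $|w|\le C$. First-order expansions of the $g_i$ give

$$\operatorname{dist}(w,E)=O(\kappa),\qquad\text{and}\qquad h(w)=1+O(\kappa)\ \text{ if } f(x)=0. \tag{5.2}$$

**LEMMA 5.3.** *In the situation of Lemma 5.2, let iteration $k$ be a line search, with $h(w^k)\ge\frac12$ and $\kappa_k$ small. Then $t_k:=1/h(-w^k)\asymp1$, and*

$$q_k=\frac{\rho}{1+\sigma t_k}+O(\kappa_k),\qquad \alpha_k-1=t_kq_k+O(\kappa_k),\qquad w^{k+1}=-t_kw^k+O(\kappa_k). \tag{5.3}$$

*Proof.* We have $|w^k|\asymp1$, so (5.2) gives $t_k\asymp1$. By (3.3) and (5.1), $r_{k+1}\le Cr_k$ and

$$\frac{\xi^{k+1}-P\xi^{k+1}}{e_k}=(1-\sigma\alpha_k)v-(\alpha_k-1)w^k+O(\kappa_k). \tag{5.4}$$

Taking the product with $a_0$ gives $q_k=\rho-\sigma(\alpha_k-1)+O(\kappa_k)$. Since $\alpha_k\ge1$, the equation $f(x^{k+1})=0$ gives

$$(\alpha_k-1)h(-w^k)=q_k+O(\kappa_k).$$

This proves the first two formulas. Dividing (5.4) by $q_k\asymp1$ proves the third. ∎

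## 6. RATE OF CONVERGENCE

Throughout this section the algorithm generates an infinite sequence $x^k\to\hat x$. We begin with vertices, where the metrics are subject only to (3.1).

**THEOREM 6.1.** *Assume (V).*

*i) If $\gamma>\rho$, all late iterations are direct predictions, and $q_k\to\rho$.*

*ii) If $\gamma<\rho$, one of the following holds.*

- *(A) Direct predictions and line searches eventually alternate, and for all large $k$ we have $e_{k+2}\le Ce_k^2$ and $r_{k+2}\le Cr_k^2$.*
- *(B) All late iterations are line searches. For some $t>0$ we have $q_{2k}\to\rho/(1+\sigma t)$ and $q_{2k+1}\to\rho/(1+\sigma/t)$. In particular, $0<\lim e_k^{1/k}\le\rho_*$.*

*iii) If $\rho_*<\gamma<\rho$, then (A) holds.*

*Proof.* By (3.5) and (5.1),

$$c_{k+1}/c_k=q_k+o(1)\le\rho+o(1).$$

Hence $\eta_{k+1}=c_k$ for large $k$, and iteration $k+1$ is a direct prediction exactly when $c_{k+1}\le\gamma c_k$. A direct prediction has $q_k=\rho+O(e_k)$. This proves i).

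Let $\gamma<\rho$. We distinguish two cases.

A) Suppose that a direct prediction occurs at a sufficiently large $k$. Then iteration $k+1$ is a line search. Applying (3.5) twice gives, uniformly for $0\le\alpha\le1/\sigma$,

$$\xi^{k+1}+\alpha p^{k+1}=(1-\sigma\alpha)\rho e_kv+O(e_k^2).$$

Choose $\alpha$ with $1-\sigma\alpha=Ke_k$. By (2.5), the resulting point is feasible if $K$ is a sufficiently large constant. Its objective gap is $O(e_k^2)$. Thus $e_{k+2}\le Ce_k^2$, and iteration $k+2$ is again a direct prediction. Since $e_{k+1}\asymp e_k$ and $r\asymp e$, induction gives (A).

B) Otherwise all late iterations are line searches, and all late iterates lie on the boundary. The numbers $\kappa_k=O(e_k)$ are summable. By (5.2) and (5.3), $h(w^k)\to1$ and

$$w^{k+1}/|w^{k+1}|=-w^k/|w^k|+O(\kappa_k). \tag{6.1}$$

Therefore $w^{2k}\to\bar w\in E$ with $h(\bar w)=1$. Put $t=1/h(-\bar w)$. Then $t_{2k}\to t$, $w^{2k+1}\to-t\bar w$ and $t_{2k+1}\to1/t$. Now (B) follows from (5.3) and the inequality

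$$(1+\sigma t)(1+\sigma/t)\ge(1+\sigma)^2 .$$

One of the two limits in (B) is at most $\rho_*$. If $\gamma>\rho_*$, the test in Step 3 would therefore succeed infinitely often. This excludes (B) and proves iii). ∎

Away from a vertex, $\kappa_k$ need not be small, so Lemma 5.3 may not apply. The next estimate shows that $\rho_*$ still governs every long block of iterations that ends on the boundary.

**LEMMA 6.2.** *Assume (C) and $\omega_k\to0$. There is $C_1$ such that, for each fixed $n\ge1$, as $k\to\infty$,*

$$f(x^{k+n})=0\quad\text{implies}\quad e_{k+n}\le\big(C_1n\rho_*^n+o(1)\big)e_k.$$

*Proof.* The constants $C$ in this proof do not depend on $n$. Put $\theta_j=\alpha_j-1\in[0,C]$. By (5.1), $q_j+\sigma\theta_j\le\rho+o(1)$. The weighted arithmetic-geometric mean inequality gives

$$q_j\theta_j^\sigma\le\rho_*^{1+\sigma}+o(1). \tag{6.2}$$

Let $D=\max_is_i-\min_is_i$, so that $D\le Ce$. From $\xi^{j+1}=-\theta_j\xi^j+\alpha_j(\xi^j+p^j)$, (3.6) and (3.8),

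$$r_{j+1}\le\theta_jr_j+C\omega_j\sqrt{e_j},\qquad D_{j+1}\le\theta_jD_j+Cr_j^2. \tag{6.3}$$

Iterate the first inequality and multiply the result by the bound $r_j\le C\sqrt{e_k}$. For $k\le j\le k+n$ this gives

$$r_j^2\le\big(C\theta_k\cdots\theta_{j-1}+o(1)\big)e_k.$$

Let $\Pi=\max_j\prod_{i\ne j}\theta_i$, where $k\le i,j<k+n$. Iterating the second inequality in (6.3), we obtain

$$D_{k+n}+r_{k+n}^2\le(Cn\Pi+o(1))e_k.$$

On the boundary $\min_is_i=0$, so $e\le C(D+r^2)$ by (3.6). Thus $R=e_{k+n}/e_k$ satisfies $R\le Cn\Pi+o(1)$. Also $R\le\prod_{i\ne j}q_i$ for every $j$. Taking the index $j$ that defines $\Pi$ and using (6.2), we find

$$R^{1+\sigma}\le(Cn)^\sigma\rho_*^{(1+\sigma)(n-1)}+o(1),$$

which proves the lemma. ∎

**THEOREM 6.3.** *Assume (C) and $\omega_k\to0$, and put $\bar\omega_k=\sup_{j\ge k}\omega_j$.*

*i) If $\gamma>\rho$, all late iterations are direct predictions, and $q_k\to\rho$.*

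*ii) If $\gamma<\rho$, then $\limsup e_k^{1/k}\le\rho_*$.*

*iii) If $\rho_*<\gamma<\rho$, there is an integer $n$ such that $e_{k+n}\le C\bar\omega_k^2e_k$ for all large $k$.*

*Proof.* A) We show that direct predictions occur with bounded gaps when $\gamma>\rho_*$. By (3.7), and since $e_k$ decreases to zero,

$$(\sigma-o(1))e_k\le\eta_{k+1}\le Ce_k. \tag{6.4}$$

Suppose that iterations $k+1,\dots,k+m$ are line searches, with $m\ge2$ and $k$ large. At each of them $\eta_{j+1}\ge\gamma\eta_j$. Hence $e_{k+m}\ge\gamma^me_k/C$, with $C$ independent of $m$. Since $f(x^{k+m})=0$, this contradicts Lemma 6.2 for a sufficiently large fixed $m$. So any $m$ consecutive late iterations contain a direct prediction.

B) After a late direct prediction at $k$, Lemma 3.3 gives $r_{k+1}^2\le C\omega_k^2e_k$ and $e_{k+1}\ge e_k/C$. By (3.3),

$$c_{k+1}=(\sigma+o(1))e_{k+1}. \tag{6.5}$$

If iteration $k+1$ is also a direct prediction, it follows that

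$$q_{k+1}=1-c_{k+1}/e_{k+1}=\rho+o(1),\qquad c_{k+2}=(\rho+o(1))c_{k+1}. \tag{6.6}$$

Let $\gamma>\rho$. By (5.1), (6.4) and (6.5), every late direct prediction is followed by another. Part A and (6.6) now give i).

Let $\gamma<\rho$. By (6.6), three consecutive late direct predictions are impossible. So one of $x^{k+n},x^{k+n+1},x^{k+n+2}$ is on the boundary, and Lemma 6.2 gives

$$e_{k+n+2}\le\big(C_1(n+2)\rho_*^n+o(1)\big)e_k.$$

Taking roots and then letting $n\to\infty$ proves ii).

C) Let $\rho_*<\gamma<\rho$. Take late direct predictions $k$ and $l$ with $k<l\le k+m$, and put $\varepsilon=\bar\omega_k^2e_k$. Since $\theta_k=0$, (6.3) gives $r_j^2=O(\varepsilon)$ for $k<j\le l+1$. By (3.3) and (3.8),

$$e_{l+1}=\mu c_l+O(\varepsilon),\qquad c_{l+1}=\rho c_l+O(\varepsilon),\qquad -g_i(x^{l+1})=c_l+O(\varepsilon)\quad(i\in\hat I_c).$$

If iteration $l+1$ is a direct prediction, then $c_{l+1}\le\gamma c_l$. This forces $c_l=O(\varepsilon)$, and so $e_{l+2}=O(\varepsilon)$.

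Otherwise it is a line search. For $0\le\alpha\le1/\sigma$, the point $x^{l+1}+\alpha p^{l+1}$ has slacks $(1-\sigma\alpha)c_l+O(\varepsilon)$ on $\hat I_c$ and objective gap $\mu(1-\sigma\alpha)c_l+O(\varepsilon)$. Let $K$ be a sufficiently large constant. Either $c_l\le K\varepsilon$, or the step with $(1-\sigma\alpha)c_l=K\varepsilon$ is feasible. In both cases $e_{l+2}=O(\varepsilon)$.

Together with part A, this proves iii) with $n=2m+1$. ∎

**COROLLARY 6.4.** *Assume (C), let $H$ be positive definite, and use (4.1) for large $k$. Then Theorem 6.3 applies. If $\rho_*<\gamma<\rho$, then $e_{k+n+1}\le Ce_k^2$ for all large $k$.*

*Proof.* By Lemma 3.3, $\|A_k-H\|\le C(r_k+r_{k-1})\le C\sqrt{e_{k-1}}$. Hence $\bar\omega_k^2\le Ce_{k-1}$. ∎

**Remark 6.5.** The window can be located during the computation, because $\sigma_k=\sum\chi_i\lambda_i^k$ tends to $\sigma$. Under (C) this follows from Lemma 3.3. Under (V), summing (3.4) with the weights $\lambda_i^k$ gives $c_k=\sigma_ke_k+O(e_k^2)$, which we compare with (3.5). Thus

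$$\gamma^{(k)}=\frac{1-\sigma_k}{1+\sigma_k/2}$$

converges to a point of $(\rho_*,\rho)$. The proofs of Theorems 6.1 iii) and 6.3 iii) apply to convergent runs that use $\gamma^{(k)}$ in Step 3.

## 7. SHARPNESS OF THE BOUNDS

The upper threshold is exact by part i) of Theorems 6.1 and 6.3. We now consider the lower one.

**THEOREM 7.1.** *Let all $g_i$ be convex, $\dim T\le N-3$ and $0\le\gamma<\rho_*$. Assume either (V), or (C) with $H$ positive definite, $A_0=H$ and (4.1) for $k\ge1$. Initialize $\eta_0=c_0$. For every $\varepsilon>0$ there is a nonempty open set of starting points from which the algorithm never stops, never uses direct prediction, and satisfies $|q_k-\rho_*|\le\varepsilon$ for all $k$.*

*Proof.* Since $\dim E\ge2$, the unit sphere of $E$ is connected. The odd continuous function $h(z)-h(-z)$ therefore vanishes somewhere on it. After scaling we obtain $z\in E$ with $h(z)=h(-z)=1$.

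For small $\nu>0$, and then small $\tau>0$, the point $x^0=\hat x+\tau(v+(1-\nu)z)$ is strictly feasible. Around such points there are open sets on which $\kappa_0\le Ce_0$ and

$$d:=|w^0-z|+\sqrt{e_0}$$

is as small as we wish.

By Lemma 3.2 or 3.3, $\hat x$ is a strict local minimizer. Convexity then keeps all iterates near $\hat x$ when $e_0$ is small. Under (C), Lemma 3.3 gives inductively $\|A_k-H\|\le C\sqrt{e_0}$. So $\omega_k\le Cd$ in both cases.

Fix a small $\varepsilon_1>0$, and let $d$ be much smaller. We claim that every iteration $j$ is a line search, with

$$|w^j-(-1)^jz|\le\varepsilon_1,\qquad \kappa_j\le\varepsilon_1 .$$

This holds for $j=0$, since $\eta_0=c_0$ and $\gamma<1$. Suppose that it holds for $j\le k$. By (5.3), both $q_j$ and $\alpha_j-1$ equal $\rho_*+O(\varepsilon_1)$. By (3.5) or (3.6),

$$r_{j+1}\le(\alpha_j-1+C\omega_j)r_j+Ce_j .$$

Dividing by $\sqrt{e_{j+1}}$ gives

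$$\sqrt{\kappa_{j+1}}\le\big(\sqrt{\rho_*}+C\varepsilon_1\big)\sqrt{\kappa_j}+C\sqrt{e_j}.$$

The coefficient is below one and $e_j$ decreases geometrically. Hence $\sum_{j\le k+1}\kappa_j\le Ce_0$, with $C$ independent of $k$.

Formula (5.3) also gives (6.1) for $j\le k$, and $h(w^{k+1})=1+O(\kappa_k)$. Summing the errors in (6.1) and using $h(\pm z)=1$, we get

$$|w^{k+1}-(-1)^{k+1}z|\le Cd\le\varepsilon_1 .$$

Finally, (3.3) gives $c_{k+1}/c_k=\rho_*+O(\varepsilon_1)>\gamma$. Since $\eta_{k+1}\le c_k$, iteration $k+1$ is a line search. This completes the induction, and the theorem follows by taking $\varepsilon_1$ small. ∎

For linear programs the endpoints of the window can be settled too.

**COROLLARY 7.2.** *Let all $g_i$ be affine, let $N\ge3$, and assume (V). The algorithm stops after finitely many iterations, for every feasible $x^0$ and every $\eta_0>0$, if and only if*

$$\frac{\mu}{\mu+2}\le\gamma<\frac{\mu}{\mu+1}. \tag{7.1}$$

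*Proof.* By (2.5) there is a strictly feasible point, so all feasible stationary points are optimal. By Lemma 3.2 and convexity, $\hat x$ is the only solution and the feasible level sets are compact. By Proposition 5.1, every infinite run converges to $\hat x$.

Near $\hat x$ the remainders in (3.5), (5.2) and (5.3) vanish. In particular $c_{k+1}/c_k=q_k$. Assume (7.1) and consider an infinite run. A late direct prediction would be followed by a line search ending at $\hat x$, where the algorithm stops. So all late iterations are line searches. But then $t_{k+1}=1/t_k$, and

$$\min\{q_k,q_{k+1}\}\le\rho_*\le\gamma .$$

This triggers a direct prediction, a contradiction.

For $\gamma<\rho_*$, Theorem 7.1 supplies an infinite run. For $\gamma\ge\rho$, take $x^0=\hat x+\tau v$ with small $\tau>0$, and $\eta_0=c_0/\gamma$. Then $x^k=\hat x+\rho^k\tau v$ for all $k$. ∎

Condition (7.1) can be written as $\gamma/(1-\gamma)<\mu\le2\gamma/(1-\gamma)$. Scaling the objective scales $\mu$ by the same factor and preserves (V). So for each $\gamma\in(0,1)$, exactly one of the objectives $2^jf_0$, with $j$ an integer, makes the method finite from every initialization.

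**Remark 7.3.** The constant 2 in (2.4) cannot be increased. Suppose that $N\geq2$, that one constraint is active, and that the other parts of (C) hold. Then (2.4) means $\rho>\frac12$. Let $\rho<\frac12$ instead, and let $\omega_k\to0$. At a boundary point near $\hat x$, (3.7) shows that $Q$ and $c$ both equal $(2\sigma+o(1))e$. By (3.8), the slack along the ray is

$$2\sigma e\big[\alpha-\alpha^2/(2\rho)+o(1)\big].$$

The unit step is infeasible, and the line search returns to the boundary with $\alpha=2\rho+o(1)$. A run that meets the boundary sufficiently late therefore has $q_k\to(1-2\rho)^2$, whatever $\gamma$ is. This occurs with the Hessian metric for a linear objective on a ball, started on the sphere near $\hat x$.

**Remark 7.4.** Smoothness of the objective cannot be dropped from (V). Take

$$f_0=x_2+b|x_1|,\qquad f=(|x_1|-x_2)/\mu,\qquad 0\le b<\frac{1-\rho}{1+\rho}.$$

Here $S=\{(0,1)\}$, and Lemma 3.2 gives $x+p=(0,\rho e)$ near the origin. A line search from $(\pm\tau,\tau)$ ends at $q(\mp\tau,\tau)$, where

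$$q=\frac{\rho(1+b)}{2-\rho(1+b)} .$$

As $b$ varies, $q$ ranges over $[\rho_*,\rho)$. So for every $\gamma<\rho$ some $b$ gives, with $\eta_0=c_0$, a permanent zigzag. Passing to the epigraph form makes the objective linear. If (2.1) has $N+1$ active functions and a unique, positive multiplier, that form satisfies (V), and the window is restored with $\mu+1$ in place of $\mu$.

**Remark 7.5.** Kiwiel's main version applies Armijo's rule to $\max\{f_0(x)-f_0(x^k),f(x)\}$. Under (V), this function equals $-c_k+O(e_k^2)$ at $x^k+p^k$. Along a feasible sequence converging to $\hat x$, all late steps are therefore unit steps, and $q_k\to\rho$ for every $\gamma$ and all metrics satisfying (3.1). That version has no window.
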